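# Equilibria of One-Sided Partially Observable Stochastic Games Through Belief Aggregation, with Tight Bounds on the Number of Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether belief aggregation can produce equilibrium strategies, and not only values, in one-sided, zero-sum, partially observable stochastic games (POSGs). A stationary strategy pair of the aggregate belief game is a lookup table: the players update a belief by Bayes' rule, round it to a representative belief, and play the stored entry. The table obtained from Shapley iteration can remain exploitable at every resolution. We prove that other tables are $\epsilon$-Nash equilibria, and we determine how many representative beliefs they need. For games with $n$ states, the answer is $\Theta(\epsilon^{-2(n-1)})$ if the rounding is deterministic and chosen before the game. It is $\Theta(\epsilon^{-(n-1)})$ if this rounding is allowed to be random, or if it stays deterministic but is tailored to the game. The first bound is attained by a regularized Shapley iteration that runs in polynomial time for fixed $n$. A gap already appears in a single two-state game, where nearest-neighbor rounding at resolution $\rho$ forces exploitability $\Omega(\rho^{-0.51})$, while randomizing near ties achieves $O(\rho^{-1})$.

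## Introduction

A defender who monitors a network through noisy alerts, against an attacker who sees everything, is playing a one-sided POSG (Horák et al. 2023). The value of such a game depends on the defender's belief about the state. Hammar and Alpcan (2026) approximate it with SAB, which rounds beliefs to a finite set and solves the resulting *aggregate belief game* by Shapley iteration. Their error bound concerns values. Their largest experiment, however, measures the exploitability of the strategies that SAB returns. This raises a question: can the strategies of the aggregate belief game form an approximate equilibrium of the POSG, and if so, at what resolution?

The difficulty is that the belief is computed from a conjecture about the informed player, who is free to violate it. Strategies that are optimal for the conjectured belief can therefore be exploitable (Burch, Johanson, and Bowling 2014; Sokota et al. 2023). Exact belief-based equilibria need not even exist in zero-sum games (Tang, Subramanian, and Teneketzis 2024, Prop. 3).

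The established remedy for one-sided POSGs is to carry a vector of promised values and solve an optimization problem at every step of play (Horák et al. 2023, §10). The work closest to ours is that of Sokota et al. (2023), who show that entropy regularization makes belief-based play nearly unexploitable. They treat finite horizons and exact beliefs, and they prove continuity in the belief without a rate. Sang and Maheshwari (2026) give finite approximations of infinite-horizon games, but assume that beliefs do not depend on the strategies. To our knowledge, no earlier result bounds the best exploitability attainable with rounded, strategy-dependent beliefs.

In this paper, we give matching upper and lower bounds. They reflect the fact that a representative belief has two tasks. It must estimate the state, and it must record which mixed action keeps the opponent indifferent among his earlier choices. Under a fixed deterministic rounding, each task costs a factor $\epsilon^{-(n-1)}$. Our contributions are the following.

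- We develop a regularized Shapley iteration whose strategies are provably close to equilibrium under any sufficiently fine deterministic rounding.
- We prove that $\Theta(\epsilon^{-2(n-1)})$ representative beliefs are necessary and sufficient when the rounding is deterministic and independent of the game.
- We prove that either randomizing or tailoring the rounding reduces this number to $\Theta(\epsilon^{-(n-1)})$.

## One-Sided Partially Observable Stochastic Games

The game has states $\mathcal S=\{1,\dots,n\}$ with $n\ge2$, finite action sets $\mathcal A_1,\mathcal A_2$, a finite observation set $\mathcal O$, and an initial belief $b_0\in B=\Delta(\mathcal S)$. In state $s$, Player 1 (she) chooses $a\in\mathcal A_1$ and Player 2 (he) simultaneously chooses $c\in\mathcal A_2$. He pays her $r(s,a,c)\in[0,1]$, and the next state and observation are drawn from $P(s',o\mid s,a,c)$. She sees only her actions and the observations. He sees the entire past and the current state.

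Let $V_{\pi_1,\pi_2}(b_0)$ be the expected reward with discount factor $\gamma\in(0,1)$, and let $T=1/(1-\gamma)$. The *exploitability* of a strategy pair is

$$\eta=\sup_{\hat\pi_1}V_{\hat\pi_1,\pi_2}(b_0)-\inf_{\hat\pi_2}V_{\pi_1,\hat\pi_2}(b_0).\tag{1}$$

A pair with $\eta\le\epsilon$ is an $\epsilon$-Nash equilibrium.

A belief $b$ and a stage strategy $\mu_2:\mathcal S\to\Delta(\mathcal A_2)$ define a joint law $z=b\mu_2$ of $(s,c)$. We write $r(z,a)$ for the expected reward, $p(o\mid z,a)$ for the probability of $o$, and $F(z,a,o)$ for the posterior law of $s'$. If $p(o\mid z,a)=0$, we let $F$ be the uniform belief.

We use three distances between distributions. The *total variation* is $\|b-b'\|=\frac12\|b-b'\|_1$. The *Hellinger distance* is $h(b,b')=\|\sqrt b-\sqrt{b'}\|_2$. The *angular distance* $d(b,b')$ is the sine of the angle between $\sqrt b$ and $\sqrt{b'}$, so that $d^2=1-(\sqrt b\cdot\sqrt{b'})^2$. They satisfy the standard inequalities

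$$\|b-b'\|\le d\le h\le\sqrt2\,d,\qquad h^2\le2\|b-b'\|.\tag{2}$$

The point mass at $s$ is denoted by $e_s$.

## Playing the POSG with Strategies of the Aggregate Belief Game

An aggregation *scheme* consists of a finite set $\mathcal B\subset B$ and, for every $b\in B$, a distribution $\phi_b=(\phi_{bx})_{x\in\mathcal B}$. Its *mesh* is $\delta=\sup_b\sum_x\phi_{bx}\|b-x\|$. As in (Hammar and Alpcan 2026), a scheme is *hard* if each $\phi_b$ is concentrated on one point $x_b$, and $x_b=b$ for $b\in\mathcal B$. A hard scheme also has an *angular mesh* $\delta_\angle=\sup_bd(b,x_b)\ge\delta$.

The default scheme of SAB uses the uniform grid $\mathcal B_\rho$ of beliefs whose coordinates are multiples of $1/\rho$. It rounds to a nearest neighbor in the maximum norm, which lies within distance $1/\rho$. For any scheme, define

$$\hat Q_a(z;\mathcal V)=r(z,a)+\gamma\sum_op(o\mid z,a)\sum_{y\in\mathcal B}\phi_{F(z,a,o)y}\mathcal V(y).\tag{3}$$

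SAB solves the equation

$$\mathcal V(x)=\max_{\mu_1\in\Delta(\mathcal A_1)}\inf_{\mu_2}\sum_a\mu_1(a)\hat Q_a(x\mu_2;\mathcal V),\qquad x\in\mathcal B.\tag{4}$$

A *table* is any family of stage strategies $(\mu_1^x,\mu_2^x)_{x\in\mathcal B}$. We write $z_x=x\mu_2^x$. To play a table, each player runs the *tracker*

$$x_0\sim\phi_{b_0},\qquad x_{t+1}\sim\phi_{F(z_{x_t},a_t,o_{t+1})},\tag{5}$$

and uses the entry at $x_t$. The two trackers use independent private coins, so they coincide if the scheme is hard. The exploitability of a table is that of the resulting pair $(\pi_1,\pi_2)$, with unrestricted deviations in (1).

The guarantee of the informed player is easy to control.

**Proposition 1.** *If $J:\mathcal B\to\mathbb R$ satisfies $\hat Q_a(z_x;J)\le J(x)$ for all $x$ and $a$, then*
$$\sup_{\hat\pi_1}V_{\hat\pi_1,\pi_2}(b_0)\le\sum_x\phi_{b_0x}J(x)+T^2\delta.$$

*Proof.* Showing Player 2's tracker to Player 1 can only help her. Let $U(x,b)$ be her optimal value when this tracker is at $x$ and the state has law $b$. It is a supremum of linear functions of $b$ with coefficients in $[0,T]$, so $U(x,b)\le U(x,x)+T\|b-x\|$. With $b_o=F(z_x,a,o)$, her Bellman equation is
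$$U(x,x)=\max_a\Big[r(z_x,a)+\gamma\sum_{o,y}p(o\mid z_x,a)\phi_{b_oy}U(y,b_o)\Big].$$
Hence $D=\max_x[U(x,x)-J(x)]$ satisfies $D\le\gamma(D+T\delta)$. It follows that $D+T\delta\le T^2\delta$, which also covers the rounding of $b_0$. □

## Regularized Shapley Iteration for Computing the Table

We modify the Shapley equation in three ways. First, Player 2 must give every action positive probability. Second, Player 1 uses a soft maximum, following Nesterov (2005) and Sokota et al. (2023). Third, we add a convex term $\Psi$ to the reward. Its gradient is a proper scoring rule (Gneiting and Raftery 2007) that charges Player 1 most in the states she considers unlikely. We will show that this charge pays for the rounding error separately in every state, so that no deviation of Player 2 can accumulate it.

Fix $\theta\in(0,1]$, let $\ell=1+\ln|\mathcal A_1|$, and set

$$\tau=\frac\theta\ell,\quad\kappa=\frac\theta T,\quad\sigma=\frac{\theta}{10T\sqrt n},\quad L=\frac{23T^5}{\tau},\quad\zeta=\frac{\theta^2\sigma^2\kappa}{8L|\mathcal A_2|}.\tag{6}$$

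Let $\Delta_\kappa=\{\nu\in\Delta(\mathcal A_2):\nu\ge\kappa/|\mathcal A_2|\}$. For a bounded function $f:B\to\mathbb R$, define

$$Q_a(z)=r(z,a)+\gamma\sum_op(o\mid z,a)f(F(z,a,o)),\qquad G(z)=\tau\ln\Big(\frac1{|\mathcal A_1|}\sum_ae^{Q_a(z)/\tau}\Big),$$

and let $m_z\in\Delta(\mathcal A_1)$ be given by $m_z(a)\propto e^{Q_a(z)/\tau}$. The regularized operator is

$$(H_\theta f)(b)=\Psi(b)+\inf_{\mu_2\in\Delta_\kappa^{\mathcal S}}G(b\mu_2),\qquad\Psi(b)=-5T\sigma\sum_s\sqrt{b(s)+\sigma^2}.\tag{7}$$

By the Cauchy–Schwarz inequality, $-\theta\le\Psi\le0$. The operator $H_\theta$ is a $\gamma$-contraction in the supremum norm, and we denote its fixed point by $W$.

We call a vector $g$ a *$K$-tangent* of a function $f$ at $b$ if

$$0\le f(b')-g\cdot b'\le K\,d(b,b')^2\qquad\text{for all }b'.\tag{8}$$

In particular, $g\cdot b=f(b)$.

**Proposition 2.** *At every $b\in B$, the function $W$ has an $L$-tangent $W'(b)\in[-5T^2,T]^n$ such that $W'(b)(s)\le0$ whenever $b(s)\le4\sigma^2$. Consequently, $W$ is convex and $|W(b)-W(b')|\le6T^2\|b-b'\|$.*

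*Proof.* Let $\mathcal C$ be the class of functions with an $L$-tangent in $[-5T^2,T]^n$ at every belief. It contains $0$ and is closed under uniform limits, by compactness. We fix $f\in\mathcal C$ with tangents $f'(b)$ and show that $H_\theta f\in\mathcal C$.

*Tangents of $\Psi$.* Write $w_s=\sqrt{b(s)+\sigma^2}$, and define $w_s'$ likewise from $b'$. Let

$$\Psi'(b)(s)=-\frac{5T\sigma}{2w_s}-5T\sigma\sum_i\Big(w_i-\frac{b(i)}{2w_i}\Big).\tag{9}$$

The two subtracted terms lie in $[0,5T/2]$ and $[0,\theta]$, respectively. Expanding gives
$$\Psi(b')-\Psi'(b)\cdot b'=5T\sigma\sum_s\frac{(w'_s-w_s)^2}{2w_s}\le\frac{5T}2h(b,b')^2.$$
By (2), $\Psi'(b)$ is a $5T$-tangent.

*Tangents of $Q_a$.* Define

$$Q_a'(z)(s,c)=r(s,a,c)+\gamma\sum_{s',o}P(s',o\mid s,a,c)\,f'(F(z,a,o))(s').\tag{10}$$

These entries lie in $[-5\gamma T^2,T]$. Let $p_o,b_o$ and $p_o',b_o'$ be the observation probabilities and posteriors under $z$ and $z'$. Then
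$$Q_a(z')-Q_a'(z)\cdot z'=\gamma\sum_op_o'\big[f(b_o')-f'(b_o)\cdot b_o'\big].$$
Two applications of Cauchy–Schwarz give the classical case of an inequality of Rouchon (2011):
$$\sqrt z\cdot\sqrt{z'}\le\sum_o\sqrt{p_op_o'}\;\sqrt{b_o}\cdot\sqrt{b_o'}\le\Big(\sum_op_o'\big(\sqrt{b_o}\cdot\sqrt{b_o'}\big)^2\Big)^{1/2}.$$
Thus $\sum_op_o'd(b_o,b_o')^2\le d(z,z')^2$, and $Q_a'(z)$ is a $\gamma L$-tangent.

*Tangents of $G$.* Let $X_a=Q_a(z')-Q_a(z)$. The range of the tangents gives $|X_a|\le6T^2d(z,z')$. We have $G(z')-G(z)=\tau\ln\sum_am_z(a)e^{X_a/\tau}$, so Jensen's inequality and Hoeffding's lemma yield
$$0\le G(z')-G(z)-\sum_am_z(a)X_a\le\frac{18T^4}\tau d(z,z')^2.$$
The number $k=\sum_am_z(a)Q_a(z)-G(z)$ equals $\tau$ times the relative entropy of $m_z$ to the uniform law, so $k\in[0,\theta]$. Since $\gamma L+18T^4/\tau\le L-5T$, the vector $G'(z)=\sum_am_z(a)Q_a'(z)-k\mathbf 1$ is an $(L-5T)$-tangent. In particular, $G$ is continuous and the infimum in (7) is attained.

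*The minimization.* Let $\mu_2$ be within $\zeta'\ge0$ of the minimum at $b$, and let $z=b\mu_2$. Put
$$\bar u(s)=\sum_c\mu_2(c\mid s)G'(z)(s,c),\qquad u(s)=\min_{\nu\in\Delta_\kappa}\sum_c\nu(c)G'(z)(s,c),$$
and $g=\Psi'(b)+\bar u$. Using the same $\mu_2$ at $b'$, and noting that $d(b\mu_2,b'\mu_2)=d(b,b')$, we obtain

$$(H_\theta f)(b')\le g\cdot b'+L\,d(b,b')^2,\qquad g\cdot b\le(H_\theta f)(b)+\zeta'.\tag{11}$$

Now move $\mu_2(\cdot\mid s)$ a fraction $\beta\in(0,1]$ of the way toward the minimizer in $u(s)$. The new joint law $z'$ has $h(z,z')^2\le2b(s)\beta^2|\mathcal A_2|/\kappa$ and $G(z')\ge G(z)-\zeta'$. The tangent inequality for $G$ therefore gives

$$\bar u(s)-u(s)\le\frac{\zeta'}{\beta\,b(s)}+\frac{2\beta L|\mathcal A_2|}\kappa\qquad\text{if }b(s)>0.\tag{12}$$

Take $\zeta'=0$ and let $\beta\to0$. Then $\bar u=u$ on the support of $b$. Off the support, we can choose $\mu_2(\cdot\mid s)$ so that $\bar u(s)=u(s)$ without changing $z$. For every $\mu_2'\in\Delta_\kappa^{\mathcal S}$ we have $G(b'\mu_2')\ge G'(z)\cdot(b'\mu_2')\ge u\cdot b'$. Hence $(H_\theta f)(b')\ge g\cdot b'$, and $g$ is an $L$-tangent by (11). Its entries are at most $T$ and at least $-5\gamma T^2-5T/2-2\ge-5T^2$.

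Thus $H_\theta$ preserves $\mathcal C$, and $W\in\mathcal C$. Finally, apply the construction to $f=W$ and let $W'(b)$ be the resulting vector $g$. If $b(s)\le4\sigma^2$, then (9) gives $\Psi'(b)(s)\le-T$, so $W'(b)(s)\le0$. □

From now on, $Q_a$, $G$, $m_z$, and their tangents are built from $W$ and $W'$ unless stated otherwise.

> **Algorithm 1:** Regularized Shapley iteration with aggregated beliefs.
>
> 1. **Input:** A one-sided POSG, representative beliefs $\mathcal B$, and $\theta\in(0,1]$.
> 2. Iterate $H_\theta$ on an auxiliary uniform grid, interpolating by the lower convex envelope, to obtain $\hat W$ with $\|\hat W-W\|_\infty\le\zeta/3$.
> 3. For each $x\in\mathcal B$, let $\mu_2^x$ solve the minimization in (7) for $f=\hat W$ to within $\zeta/3$.
> 4. Let $\mu_1^x$ be the distribution $m_{z_x}$ computed from $\hat W$.
> 5. **Return** the table $(\mu_1^x,\mu_2^x)_{x\in\mathcal B}$.

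**Proposition 3.** *For fixed $n$ and rational data, Alg. 1 runs in time polynomial in the input size, $T$, and $1/\theta$. Its output satisfies*

$$G(z_x)\le\min_{\mu_2\in\Delta_\kappa^{\mathcal S}}G(x\mu_2)+\zeta,\qquad\|\mu_1^x-m_{z_x}\|\le\kappa.\tag{13}$$

*Proof.* The envelope of values $\mathcal V$ on $\mathcal B_\rho$ is $b\mapsto\min\{\sum_yw_y\mathcal V(y):w\ge0,\ \sum_yw_yy=b\}$, which is nonexpansive in $\mathcal V$. Every belief is a convex combination of grid points within total variation $n/\rho$ (Lovejoy 1991). By Prop. 2, the envelope of the grid values of $W$ is therefore within $6T^2n/\rho$ of $W$.

Start from $0$ and perform $k$ iterations, with backups accurate to $\zeta'$. The error is then at most $5T^2\gamma^k+T(\zeta'+6T^2n/\rho)$. Polynomially large $k$, $1/\zeta'$, and $\rho$ make it at most $\zeta/3$.

The vector $p(o\mid z,a)F(z,a,o)$ is linear in $z$. With one weight vector $w$ for each $(a,o)$, a backup thus minimizes a log-sum-exp of linear functions over a polytope of polynomial size. This convex program can be solved to the required accuracy in polynomial time (Grötschel, Lovász, and Schrijver 1988).

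Replacing $W$ by $\hat W$ changes $G$ and each $Q_a$ by at most $\zeta/3$. This gives the first part of (13). It also changes each $m_z(a)$ by a factor of at most $e^{\zeta/\tau}$, and $\zeta/\tau\le\kappa$. □

## Analysis of the Exploitability

### Hard Aggregation

The next proposition is our main upper bound. It does not depend on $|\mathcal O|$, $|\mathcal A_2|$, or $b_0$.

**Proposition 4.** *For a hard scheme, let*
$$\theta=\min\Big\{\big(230\sqrt n\,T^5\ell\,\delta_\angle\big)^{1/2},\ \big(27600\,n\,T^7\ell\,\delta\big)^{1/3}\Big\}.$$
*If $\theta\le1$, then the table returned by Alg. 1 has exploitability $\eta\le7T\theta$.*

*Proof.* By (6), either $L\delta_\angle=T\sigma$ or $12L\delta=\sigma^2$. Fix $b\in B$, and let $x=x_b$ and $D=W(x)-W'(b)\cdot x$. Prop. 2 gives $0\le D\le\min\{L\delta_\angle^2,12T^2\delta\}$. In either case, using (2),

$$LD\le T^2\sigma^2,\qquad h(b,x)\le\sigma,\qquad13T^2\delta\le\theta.\tag{14}$$

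*Step 1: The term $\Psi$ pays for the rounding.* Let $u$, $\bar u$, and $g$ be the vectors in the proof of Prop. 2, constructed at $x$ from $\mu_2^x$. We claim that

$$W'(b)(s)\le\max\{0,\ u(s)+\theta\}\qquad\text{for all }s.\tag{15}$$

If $x(s)<\sigma^2$, then $b(s)\le4\sigma^2$ by (14), and the claim follows from Prop. 2.

Suppose that $x(s)\ge\sigma^2$. For $\alpha>0$, let $b'=(x+\alpha e_s)/(1+\alpha)$. The quantity $(1+\alpha)d(x,b')^2$ is the squared distance from $\sqrt{x+\alpha e_s}$ to the line spanned by $\sqrt x$. It is thus at most $(\sqrt{x(s)+\alpha}-\sqrt{x(s)})^2\le\alpha^2/(4x(s))$. Combining $W'(b)\cdot b'\le W(b')$ with (11) and (13), we obtain
$$\alpha\,[W'(b)(s)-g(s)]\le D+\zeta+\frac{L\alpha^2}{4x(s)}.$$
We divide by $\alpha$ and optimize over it. By (14), the inequality $L\zeta\le T^2\sigma^2$, and (9),
$$W'(b)(s)-g(s)\le\sqrt{\frac{L(D+\zeta)}{x(s)}}\le\frac{\sqrt2\,T\sigma}{\sqrt{x(s)}}\le\frac{5T\sigma}{2\sqrt{x(s)+\sigma^2}}\le-\Psi'(x)(s).$$
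Hence $W'(b)(s)\le\bar u(s)$. Taking $\beta=\theta\kappa/(4L|\mathcal A_2|)$ in (12) gives $\bar u(s)\le u(s)+\theta$, which proves (15).

*Step 2: The guarantee of Player 1.* Let $v(x,s)\in[0,T]$ be her reward against a best response when the tracker is at $x$ and the state is $s$. Let $\mathcal E=\sup_{b,s}[W'(b)(s)-v(x_b,s)]$, which is finite. The Bellman equation of Player 2 is $v(x,s)=\min_c\sum_a\mu_1^x(a)R(a,c)$, where
$$R(a,c)=r(s,a,c)+\gamma\sum_{s',o}P(s',o\mid s,a,c)\,v(x_{F(z_x,a,o)},s')\in[0,T].$$
Replacing $\mu_1^x$ by $m_{z_x}$ changes this minimum by at most $\kappa T=\theta$. So does restricting it to $\Delta_\kappa$. Moreover, $R(a,c)\ge Q_a'(z_x)(s,c)-\gamma\mathcal E$ by (10), and $\sum_am_{z_x}(a)Q_a'(z_x)\ge G'(z_x)$. Therefore
$$v(x,s)\ge u(s)-\gamma\mathcal E-2\theta.$$
Together with (15) and $v\ge0$, this gives $\mathcal E\le\max\{0,\gamma\mathcal E+3\theta\}$. Thus $\mathcal E\le3T\theta$, and $\pi_1$ guarantees at least $W(b_0)-3T\theta$.

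*Step 3: The guarantee of Player 2.* By (7) and (13), $Q_a(z_x)\le G(z_x)+\theta\le W(x)+3\theta$. By Prop. 2, rounding a belief changes $W$ by at most $6T^2\delta$. Hence $J=W+T(3\theta+6T^2\delta)$ satisfies the hypothesis of Prop. 1. It follows that $\pi_2$ concedes at most
$$W(b_0)+3T\theta+13T^3\delta\le W(b_0)+4T\theta.$$
Subtracting the two guarantees completes the proof. □

The value bound of Hammar and Alpcan (2026, Prop. 4) asks that the value function vary little within each cell of the scheme. For strategies, it suffices that the belief and the *tangent* of $W$ vary little. Such cells can be obtained from the parametrization of monotone maps due to Minty (1962).

**Proposition 5.** *For every game and $\theta\in(0,1]$, some hard scheme with $O(\theta^{-(n-1)})$ representative beliefs has a table with $\eta\le8T\theta$. The implied constant depends only on $n$ and $\gamma$.*

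*Proof.* Let $\Pi$ be the orthogonal projection onto the vectors with zero sum. The map $b\mapsto b+\Pi W'(b)$ takes values in a part of a hyperplane whose diameter is bounded in terms of $n$ and $T$. Partition this part into $O(\theta^{-(n-1)})$ sets of Euclidean diameter at most $\alpha=\theta/(13T^2\sqrt n)$. Use their nonempty preimages as cells, and select a representative belief in each.

Let $x=x_b$ and $w=W'(b)-W'(x)$. By (8), $w\cdot x\le0\le w\cdot b$, so $\Pi w\cdot(b-x)\ge0$. Consequently,
$$\|b-x\|_2^2+\|\Pi w\|_2^2\le\|b-x+\Pi w\|_2^2\le\alpha^2.$$
This gives $13T^2\delta\le\theta$ and $\max w-\min w\le\theta$. Since $w\cdot x\le0$, we conclude that $\max w\le\theta$.

Take a table satisfying (13). Step 1 above applies with $b=x$, so (15) holds for every $b$ with an additional $\theta$ on the right. Step 2 then gives $\mathcal E\le4T\theta$, and Step 3 is unchanged. □

### Randomized Aggregation

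When the aggregation probabilities are continuous, the exploitability can be made linear in the mesh. We use the fixed-point method of Fink (1964), applied to a consistency condition of the kind studied by Vasal, Sinha, and Anastasopoulos (2019).

**Proposition 6.** *If $b\mapsto\phi_b$ is continuous, then every game has a table with $\eta\le3T^2\delta$.*

*Proof.* In this proof, let $\kappa=\delta\in(0,1]$. Consider the polytope of tables with $\mu_2^x\in\Delta_\kappa^{\mathcal S}$. On this polytope, each probability $p(o\mid z_x,a)$ is either always zero or always positive. Hence $F(z_x,a,o)$ is continuous in the table.

A table defines two Markov decision problems. In the first, Player 1 maximizes in the aggregate belief game, with value $J(x)=\max_a\hat Q_a(z_x;J)$. In the second, Player 2 minimizes against $\pi_1$ while seeing her tracker. Its states are the pairs $(x,s)$, its actions lie in $\Delta_\kappa$, and we denote its value by $v(x,s)$. The tracker uses the given table in (5), whatever he actually plays.

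The optimal action values of both problems are continuous in the table. The pairs of greedy stationary policies therefore form a nonempty convex set of tables, and this correspondence has a closed graph. By Kakutani's theorem, some table is greedy in both of its own problems.

For this table, let $w(x)=x\cdot v(x,\cdot)$. Average the Bellman equation of $v$ over $s\sim x$, and use $b\cdot v(y,\cdot)\ge w(y)-T\|b-y\|$ at each posterior $b$. This gives
$$w(x)\ge\sum_a\mu_1^x(a)\hat Q_a(z_x;w)-\gamma T\delta.$$
Since $J(x)=\sum_a\mu_1^x(a)\hat Q_a(z_x;J)$, we obtain $w\ge J-\gamma T^2\delta$. Thus $\pi_1$ guarantees $\sum_x\phi_{b_0x}J(x)-T^2\delta$ against an opponent restricted to $\Delta_\kappa$. Removing the restriction changes his Bellman operator by at most $\kappa T$, and hence his value by at most $\kappa T^2$. Prop. 1 completes the proof. □

**Remark 1.** *Very little randomness is needed. On $\mathcal B_\rho$, take any $\alpha\in(0,1/\rho]$ and let*
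$$\phi_{bx}\propto\max\Big\{0,\ \alpha+\min_{y\in\mathcal B_\rho}\|b-y\|_\infty-\|b-x\|_\infty\Big\}.$$
*This scheme is continuous and has $\delta\le n/\rho$. It agrees with nearest-neighbor rounding except within $\alpha$ of a tie.*

## Lower Bounds on the Exploitability

### Example Games for the Lower Bounds

Let $B^\circ=\{b\in B:b(s)\ge1/(2n)\text{ for all }s\}$. Fix a finite set $\mathcal O\subset B^\circ$, a belief $q\in B^\circ$, and $\lambda\in\{0,\frac12\}$. The *hiding game* $\Gamma(\mathcal O,q,\lambda)$ starts from $b_0=q$. Player 1 guesses the current state, so $\mathcal A_1=\mathcal S$. Player 2 chooses a map $c:\mathcal O\to\mathcal S$. The observation $o$ is uniform on $\mathcal O$, and the next state is $c(o)$. The reward is $r=\frac12+\frac{\tilde r}{4n}\in[0,1]$, where

$$\tilde r(s,a,c)=\frac{e_a(s)}{q(s)}-\frac{\gamma}{|\mathcal O|}\sum_{o\in\mathcal O}\frac{\big(\lambda e_a+(1-\lambda)o\big)(c(o))}{q(c(o))}.\tag{16}$$

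The first term pushes Player 2 to hide according to $q$ after every observation. The second subsidizes his hiding places, which forces Player 1 to guess differently after different observations. The next proposition quantifies both effects.

**Proposition 7.** *Consider a table for a hard scheme in a hiding game. Let $\nu_t=\mu_1^{x_t}$, let $\xi_t=\nu_t-\lambda\nu_{t-1}-(1-\lambda)o_t$, and let $b_t$ be the law of $s_t$ given $o_1,\dots,o_t$ under $\pi_2$. Then $\|x_t-b_t\|\le(t+1)\delta$ and*

$$\eta\ge\frac1{16n^2}\sum_{t\ge1}\gamma^t\,\mathbb E\big\{\|\xi_t\|+\|b_t-q\|\big\}.\tag{17}$$

*Proof.* The observations are independent and uniform, and $F$ does not depend on $a$. Hence $x_t$ is a function of $o_1,\dots,o_t$. Given $o_{t+1}$, both $x_t$ and $b_t$ are updated by the same stochastic matrix, after which the former is rounded. This proves the first claim.

Consider any strategies under which Player 1 randomizes as a function of the observations, and Player 2 as a function of the observations and the current state. Define $\nu_t$, $\xi_t$, and $b_t$ accordingly, and let $y_t(s)=b_t(s)/q(s)-1$. We pair the second term of (16) at time $t-1$ with the first term at time $t$. Since $\xi_t$ has zero sum,
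$$\mathbb E\sum_{t\ge0}\gamma^t\tilde r_t=1+\sum_{t\ge1}\gamma^t\,\mathbb E\{\xi_t\cdot y_t\}.$$

Against $\pi_1$, Player 2 can choose $c_{t-1}$ so that $s_t$ minimizes $\xi_t(s)/q(s)$ for every $o_t$. Then $\xi_t\cdot y_t\le-\|\xi_t\|$.

Against $\pi_2$, Player 1 can play $\hat\nu_t=\lambda\hat\nu_{t-1}+(1-\lambda)e_i$, where $i$ maximizes $y_t$. Since $\min y_t\le0$, the term at time $t$ becomes
$$(1-\lambda)\sum_so_t(s)\big(y_t(i)-y_t(s)\big)\ge\frac{y_t(i)}{4n}\ge\frac{\|b_t-q\|}{4n}.$$
Subtracting the two payoffs and dividing by $4n$ gives (17). □

### Uniform Grids in Games with Two States

Part (a) below is an instance of the known unsafety of belief-based play. Part (b) applies to all tables, however they are computed.

**Proposition 8.** *Let $n=2$, $q=(\frac12,\frac12)$, and $\mathcal O=\{(\frac14,\frac34),(\frac34,\frac14)\}$.*

*(a) In $\Gamma(\mathcal O,q,0)$, for every hard scheme, every table whose entries $\mu_1^x$ attain the maximum in (4) has $\eta\ge\gamma T/512$.*

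*(b) In $\Gamma(\mathcal O,q,\frac12)$, with nearest-neighbor rounding on $\mathcal B_\rho$, every table has*
$$\eta\ge2^{-15}\gamma^5\rho^{-\frac12(1+\log_2(1/\gamma))}.$$

*Proof.* (a) The objective in (4) is $\mu_1\cdot x/4$ plus a term independent of $\mu_1$. Hence $\mu_1^x$ is pure unless $x=q$. At least one of the two observations is therefore at distance at least $1/4$ from every entry $\mu_1^x$. Thus $\mathbb E\|\xi_t\|\ge1/8$, and (17) applies.

(b) Let $t=\max\{5,\lceil\log_4\rho\rceil\}$ and $\nu^*=2^{-t}\nu_0+\sum_{j=1}^t2^{j-t-1}o_j$. Then $\nu^*$ is uniform on $2^t$ points with spacing $2^{-t-1}$, and $\nu_t-\nu^*=\sum_{j=1}^t2^{j-t}\xi_j$. With $Z=\|\nu_t-\nu^*\|+\|b_t-q\|$, (17) gives $\eta\ge\gamma^t\,\mathbb EZ/64$.

Suppose that $Z<2^{-t-3}$. Since $\delta=1/(2\rho)$, the point $x_t$ is within $2^{-t-3}+(t+1)/(2\rho)$ of $q$. There are at most $2^{-t-2}\rho+t+2\le2^{t-1}$ such grid points. Each determines $\nu_t$, and is therefore compatible with at most one value of $\nu^*$. Hence this event has probability at most $1/2$.

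It follows that $\eta\ge2^{-10}(\gamma/2)^t$. The claim follows from $t\le5+\log_4\rho$. □

For $\gamma=0.99$, the discount factor used by Hammar and Alpcan, part (b) gives $\eta=\Omega(\rho^{-0.51})$. On the same game and the same grid, the scheme of Remark 1 admits a table with $\eta=O(\rho^{-1})$.

## The Optimal Number of Representative Beliefs

Fix $n$, $\gamma$, and an integer $A\ge n$. Consider all games with $n$ states, discount factor $\gamma$, and $|\mathcal A_1|\le A$. We call a scheme *$\epsilon$-universal* if each of these games has a table with $\eta\le\epsilon$. We first show that such a scheme must retain the information in the belief.

**Proposition 9.** *Let a scheme be $\epsilon$-universal, and let $\epsilon'=2\epsilon/\gamma$. For all $I\subset\mathcal S$ and $u\in[0,1]$, there is a deterministic test that decides from $x\sim\phi_b$ whether $b(I)>u$, with error probability at most $\epsilon'/|b(I)-u|$ for every $b$ with $b(I)\ne u$. If the scheme is hard, then $\delta\le2\epsilon'$.*

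*Proof.* Let $f\in[0,1]^{\mathcal B}$ describe the test that answers yes with probability $f(x)$. Let $\Lambda(f,b)$ be its error probability times $|b(I)-u|$, which is affine in $f$.

Given a finitely supported law $\omega$ on $B$, consider the following game. Player 2 has one action. The observation is a belief $o\sim\omega$, and the next state is drawn from $o$. Player 1 has two actions, with rewards $\mathbf 1\{s\in I\}$ and $u$.

Here $F=o$, and her part of a table is a test $f$. Correcting her action at time 1 gains $\gamma\,\mathbb E_\omega\Lambda(f,o)$. Hence $\min_f\mathbb E_\omega\Lambda(f,o)\le\epsilon/\gamma$ for every $\omega$. By the minimax theorem, every finite set of beliefs admits an $f$ with $\Lambda(f,b)\le\epsilon/\gamma$ throughout the set. By compactness, one $f$ works for all beliefs. Rounding $f$ at $1/2$ at most doubles its error probability.

For a hard scheme and $b\ne x_b$, choose $I$ with $b(I)-x_b(I)=\|b-x_b\|$, and let $u$ be the midpoint of $b(I)$ and $x_b(I)$. Both beliefs aggregate to $x_b$, so the test surely errs on one of them. Thus $\|b-x_b\|\le2\epsilon'$. □

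**Proposition 10.** *As $\epsilon\to0$, with constants that depend only on $n$, $\gamma$, and $A$:*

*(a) The smallest $\epsilon$-universal hard scheme has $\Theta(\epsilon^{-2(n-1)})$ representative beliefs.*

*(b) The smallest $\epsilon$-universal scheme has $\Theta(\epsilon^{-(n-1)})$ representative beliefs.*

*(c) If a hard scheme may be tailored to the game, then $\Theta(\epsilon^{-(n-1)})$ representative beliefs are sufficient, and in the worst case necessary, for a table with $\eta\le\epsilon$.*

*Proof. Upper bounds.* For (a), take $\mathcal B=\{y^2/\|y\|_2^2:y\in\mathcal B_\rho\}$, with coordinatewise squares, and round to a nearest neighbor in $d$. For any $b$, the belief $\sqrt b/\|\sqrt b\|_1$ has Euclidean norm at least $1/\sqrt n$ and lies within Euclidean distance $\sqrt n/\rho$ of $\mathcal B_\rho$. Hence $\delta_\angle\le n/\rho$. By Prop. 4, a resolution $\rho=O(\epsilon^{-2})$ suffices, and $|\mathcal B|\le(\rho+1)^{n-1}$. The upper bound in (b) follows from Prop. 6 and Remark 1, and that in (c) from Prop. 5.

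*Lower bounds in (a) and (c).* Let $\alpha=34n^2\epsilon/\gamma$. Choose $\mathcal O\subset B^\circ$ with $K=\Omega(\epsilon^{-(n-1)})$ points at pairwise distances greater than $2\alpha$. Fix $q\in\mathcal O$, and suppose that a hard scheme has a table with $\eta\le\epsilon$ in $\Gamma(\mathcal O,q,0)$. By (17) and Markov's inequality, at least $K/2$ observations $o_1$ satisfy
$$\|\mu_1^{x_1}-o_1\|+\|b_1-q\|\le32n^2\epsilon/\gamma.$$
Because $\mathcal O$ is separated, these observations lead to distinct points $x_1$. This proves (c).

If the scheme is also $\epsilon$-universal, then Props. 7 and 9 give $\|x_1-b_1\|\le2\delta\le8\epsilon/\gamma$. All of these points $x_1$ then lie within $\alpha$ of $q$. The same holds for each of the $K$ choices of $q$, and the corresponding balls are disjoint. Therefore $|\mathcal B|\ge K^2/2$, which proves (a).

*Lower bound in (b).* Let $k$ be the largest integer with $2^k\le1/(196n^3\epsilon')$. Divide $[0,1/n]$ into $2^k$ equal intervals. Draw $b(1),\dots,b(n-1)$ independently and uniformly from their midpoints, and draw $x\sim\phi_b$. We estimate each coordinate from $x$ by $k$ rounds of bisection, using the tests of Prop. 9.

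Let $u_j$ be the threshold used in round $j$ when all earlier answers are correct. Then $|b(s)-u_j|$ is uniform on the midpoints of an equal partition of $[0,2^{-j}/n]$. We use $\min\{1,w\}\le\sqrt w$ and the convexity of $w\mapsto w^{-1/2}$. The probability that the first error occurs in round $j$ is at most
$$\mathbb E\sqrt{\epsilon'/|b(s)-u_j|}\le2\sqrt{\epsilon'n2^j}.$$
Summing over rounds and coordinates bounds the probability of any error by $7n\sqrt{\epsilon'n2^k}\le1/2$. The estimate is a function of $x$, so it takes at most $|\mathcal B|$ values, whereas $b$ is uniform on $2^{k(n-1)}$ points. Hence $|\mathcal B|\ge2^{k(n-1)}/2$. □

## Discussion of the Results

The analysis has the following consequences and limits.

- *Strategies need a finer grid than values.* The bound of Hammar and Alpcan (2026, Prop. 4) and the Lipschitz continuity of the value function give value error $\epsilon$ with $O(\epsilon^{-(n-1)})$ grid points. Equilibrium play under a fixed hard scheme needs the square of this number.
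- *The exponent for the uniform grid remains open.* For nearest-neighbor rounding on $\mathcal B_\rho$, Props. 4 and 10 place the worst-case exploitability of the best table between $\Omega(\rho^{-1/2})$ and $O(\rho^{-1/3})$. The optimal exponent in Prop. 10(a) is attained by a grid that is uniform in square-root coordinates.
- *Two of the upper bounds are existence results.* Prop. 4 comes with a polynomial-time algorithm for fixed $n$, whereas Props. 5 and 6 do not. We have not optimized the powers of $T$ or evaluated Alg. 1 experimentally.
- *The lower bounds concern tables.* They do not apply to strategies that store more than the aggregated belief. The games behind Prop. 10 have observation sets that grow as $\epsilon\to0$, while those in Prop. 8 are fixed.

## Conclusion

We show that one-sided POSGs have approximate equilibria in which both players only update a belief, round it, and consult a table. Shapley iteration on the aggregate belief game need not find such a table, but a regularized iteration does. A deterministic rounding chosen before the game needs $\Theta(\epsilon^{-2(n-1)})$ representative beliefs, and either randomizing or tailoring it halves the exponent. A natural next step is to compute the tables of Prop. 6 efficiently.

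## References

Burch, N.; Johanson, M.; and Bowling, M. 2014. Solving Imperfect Information Games Using Decomposition. *Proceedings of the AAAI Conference on Artificial Intelligence*, 28(1).

Fink, A. M. 1964. Equilibrium in a Stochastic n-Person Game. *Journal of Science of the Hiroshima University, Series A-I*, 28: 89–93.

Gneiting, T.; and Raftery, A. E. 2007. Strictly Proper Scoring Rules, Prediction, and Estimation. *Journal of the American Statistical Association*, 102: 359–378.

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hammar, K.; and Alpcan, T. 2026. Scalable Solutions to Zero-Sum Partially Observable Stochastic Games Through Belief Aggregation with Approximation Guarantees. *Proceedings of the AAAI Conference on Artificial Intelligence*.

Horák, K.; Bošanský, B.; Kovařík, V.; and Kiekintveld, C. 2023. Solving Zero-Sum One-Sided Partially Observable Stochastic Games. *Artificial Intelligence*, 316: 103838.

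Lovejoy, W. S. 1991. Computationally Feasible Bounds for Partially Observed Markov Decision Processes. *Operations Research*, 39(1): 162–175.

Minty, G. J. 1962. Monotone (Nonlinear) Operators in Hilbert Space. *Duke Mathematical Journal*, 29: 341–346.

Nesterov, Y. 2005. Smooth Minimization of Non-Smooth Functions. *Mathematical Programming*, 103: 127–152.

Rouchon, P. 2011. Fidelity is a Sub-Martingale for Discrete-Time Quantum Filters. *IEEE Transactions on Automatic Control*, 56(11): 2743–2747.

Sang, L.; and Maheshwari, C. 2026. Nash Approximation Gap in Truncated Infinite-horizon Partially Observable Markov Games. arXiv:2604.05131.

Sokota, S.; D'Orazio, R.; Ling, C. K.; Wu, D. J.; Kolter, J. Z.; and Brown, N. 2023. Abstracting Imperfect Information Away from Two-Player Zero-Sum Games. In *Proceedings of the 40th International Conference on Machine Learning*. arXiv:2301.09159.

Tang, D.; Subramanian, V.; and Teneketzis, D. 2024. Information Compression in Dynamic Games. arXiv:2407.12318.

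Vasal, D.; Sinha, A.; and Anastasopoulos, A. 2019. A Systematic Process for Evaluating Structured Perfect Bayesian Equilibria in Dynamic Games with Asymmetric Information. *IEEE Transactions on Automatic Control*, 64(1). arXiv:1508.06269.
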